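# A short convergence proof for gradient-informed generating set search with linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Gradient-informed generating set search (GIGS) polls along a rotated orthogonal stencil. Near the boundary of the feasible set, it drops the directions that are not interior to the approximate tangent cone and adds generators of the boundary of that cone. Dedoncker, Desmet and Naets proved that, for bound and linear constraints, this yields a valid generating set search with sufficient decrease. Their central step, a uniform lower bound on the cosine measure, takes three cases and three subcases. We replace it by a single argument, which follows a line segment until it leaves the cone. The argument covers degenerate constraints, does not depend on the stencil being orthogonal, and gives the explicit bound $1/n$ for bound constraints in $\mathbb R^n$. We also prove the resulting convergence statements directly: termination when the objective is bounded below, and subsequential convergence to a KKT point when it has a Lipschitz gradient and a bounded initial sublevel set.

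**Keywords** derivative-free optimization · linear constraints · generating set search · cosine measure

## 1 Introduction

Directional direct search minimizes a function by comparing its values along finitely many directions. It is therefore a natural choice when the objective comes from a simulation and derivatives are unavailable. We consider the problem

$$\min_{\mathbf x\in\Omega} f(\mathbf x),\qquad \Omega=\{\mathbf x\in\mathbb R^n \mid \mathbf a_i^T\mathbf x\le b_i,\ i=1,\dots,m\},\tag{1}$$

with $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. After deleting zero rows and rescaling, we may assume $\|\mathbf a_i\|=1$. Bounds and linear equalities are special cases, and no rank or interior-point assumption is made.

Lewis and Torczon [5] developed pattern search for (1), using directions that conform to the nearby constraints. Kolda et al. [3, 4] placed such methods in the framework of *generating set search* (GSS). Their main requirement is that the search directions generate an approximate tangent cone, with a cosine measure bounded away from zero. More recently, Roberts and Royer [7] measured the quality of a poll set by the sum of the coefficients needed to represent feasible displacements.

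A uniform bound on the cosine measure is easy to obtain when the directions come from a fixed finite set. This is not the situation in the GIGS method of Dedoncker et al. [1], whose stencil rotates with the singular vectors of accumulated simplex gradients. The main theorem of that paper [1, Theorem 2] asserts that GIGS is nevertheless a valid GSS method. Its proof, the only one we know of, treats zero, one and several active constraints separately. It splits the second case into three angular regions, expands the constraint normal in the orthogonal stencil, and invokes a structure theorem for cones due to Gerstenhaber [2].

We show that these steps can be replaced by one observation. Take the best direction of the unfiltered stencil. If the algorithm has dropped it, join it by a segment to the best direction in the tangent cone. This segment meets the boundary of the cone. The meeting point is a good direction because both endpoints are, and hence so is one of the boundary generators.

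The remaining ingredients are known. Lemma 1 below is a form of the classical fact that a finite set has positive cosine measure on the cone it generates [5]. It is phrased through coefficient sums, in the spirit of [7]. The passage from the cosine measure to convergence follows the scheme of [3, 4]. We include these proofs so that the argument relies only on textbook facts.

Section 2 describes GIGS and Section 3 states the results. Section 4 proves the main theorem, Section 5 derives convergence, and Section 6 concludes. Notation for cones and the facts we use about them are collected in Appendix A.

## 2 Gradient-informed generating set search

The method starts from $\mathbf x_0\in\Omega$ with $f(\mathbf x_0)<\infty$. Its parameters are $\delta_0,\delta_{\rm tol},\epsilon_{\rm tol}>0$, $\theta\in(0,1)$ and $\phi\ge1$. Two further ingredients are fixed in advance.

The first is a supply of *boundary directions*. For an index set $\mathcal I$, let

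$$\mathcal T(\mathcal I)=\{\mathbf w\mid \mathbf a_i^T\mathbf w\le0\ \text{ for all } i\in\mathcal I\}.$$

As in [1, Section 6.1], each $\mathcal I$ is assigned a finite set of unit vectors $\tilde{\mathcal C}(\mathcal I)\subset\mathcal T(\mathcal I)$ that positively spans the boundary of this cone:

$$\partial\mathcal T(\mathcal I)\subseteq\mathcal L(\tilde{\mathcal C}(\mathcal I)).\tag{2}$$

Such sets exist, because the boundary is the union of the polyhedral cones $\mathcal T(\mathcal I)\cap\mathbf a_i^\perp$, $i\in\mathcal I$, and each of these is finitely generated. The union of all the sets $\tilde{\mathcal C}(\mathcal I)$ is a finite set, which we call $\mathcal C$.

For bound constraints, GIGS takes the vectors $\pm\mathbf e_j$ that lie in $\partial\mathcal T(\mathcal I)$. To check (2), write a boundary point as $\mathbf y=\sum_{y_j\ne0}|y_j|\operatorname{sgn}(y_j)\mathbf e_j$. Each vector $\operatorname{sgn}(y_j)\mathbf e_j$ in this sum lies in the cone and is parallel to every bound to which $\mathbf y$ is parallel. It therefore lies on the boundary.

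The second ingredient is a *forcing function* $\rho:[0,\infty)\to[0,\infty)$. It is continuous, nondecreasing, positive for $t>0$, and satisfies $\rho(t)/t\to0$ as $t\downarrow0$. The threshold in iteration $k$ is $\rho_k=\omega_k\rho$. Either $\omega_k=1$ throughout, or $\omega_k=\max(1,|f(\mathbf x_k)|)$ throughout. With $\rho(t)=\tau_{\rm tol}t^2$ and $\tau_{\rm tol}>0$, these give the two choices proposed in [1].

**Algorithm 1 (GIGS).** For $k=0,1,2,\dots$:

1. *Search directions.* Set
$$\epsilon_k=\epsilon_{\rm tol}\delta_k,\qquad \mathcal I_k=\{i\mid b_i-\mathbf a_i^T\mathbf x_k\le\epsilon_k\},\qquad\mathcal T_k=\mathcal T(\mathcal I_k).$$
Choose an orthogonal matrix $\mathbf Q_k$, and let $\mathcal D_k$ consist of its columns and their negatives. The *core directions* are
$$\mathcal G_k=(\mathcal D_k\cap\operatorname{int}\mathcal T_k)\cup\tilde{\mathcal C}(\mathcal I_k).\tag{3}$$
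Finitely many *supplementary* unit directions may be added.
2. *Step lengths.* For each direction $\mathbf s$, take the largest $t\in[0,\delta_k]$ with $\mathbf x_k+t\mathbf s\in\Omega$.
3. *Poll.* If some trial point satisfies $f(\mathbf x_k)-f(\mathbf x_k+t\mathbf s)\ge\rho_k(\delta_k)$, accept one such point as $\mathbf x_{k+1}$. The iteration is then *successful*. Otherwise it is *unsuccessful*, and $\mathbf x_{k+1}=\mathbf x_k$.
4. *Update.* After a success, set $\delta_{k+1}=\phi\delta_k$. After a failure, set $\delta_{k+1}=\theta\delta_k$, and stop if $\delta_{k+1}<\delta_{\rm tol}$.

In [1], $\mathbf Q_k$ is either the identity or the matrix of left singular vectors of the stored simplex gradients. The supplementary directions, when present, are some of these singular vectors and their negatives. Polling is complete or opportunistic. We leave all of these choices free, so Algorithm 1 includes the six variants studied there.

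## 3 Convergence analysis

The template for GSS with sufficient decrease (GSS-SD) is Algorithm 5.1 of [4]. It polls a set of core directions and possibly some additional ones. It accepts only feasible points that give sufficient decrease, and it contracts the step only after all core directions have failed. In the sense of [1, Section 6], a method of this form is a *valid instance* if the following hold, with constants independent of $k$.

- **(C1)** Whenever $\mathcal T_k\ne\{\mathbf 0\}$, the set $\mathcal G_k$ generates $\mathcal T_k$ and $\kappa(\mathcal G_k)\ge\kappa_{\min}>0$.
- **(C2)** All $\mathbf s\in\mathcal G_k$ satisfy $0<\beta_{\min}\le\|\mathbf s\|\le\beta_{\max}$.
- **(C3)** The step length along each core direction is the largest feasible one in $[0,\delta_k]$.
- **(C4)** The threshold is a forcing function multiplied by a factor $\omega_k\in[1,\bar\omega]$.
- **(C5)** The contraction factors are at most $\theta_{\max}<1$.
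- **(C6)** The activation distance is $\epsilon_k=\epsilon_{\rm tol}\beta_{\max}\delta_k$, with $\epsilon_{\rm tol}>0$.

The main result is Theorem 2 of [1], with an explicit constant added.

**Theorem 1.** *Consider problem (1). If the varying factor $\omega_k=\max(1,|f(\mathbf x_k)|)$ is used, assume, as in [1], that $f$ is bounded below on $\Omega$. Then Algorithm 1 is a valid instance of GSS-SD, with*

$$\kappa_{\min}=\frac{1}{M(\mathcal C)\sqrt n},$$

*where $M(\mathcal C)$ is the constant of Lemma 1. For bound constraints with coordinate boundary directions, one can take $\kappa_{\min}=1/n$.*

The factors $\omega_k$ in (C4) and $\epsilon_{\rm tol}$ in (C6) are relaxations that [1] makes to the original template. For this reason we prove the two convergence theorems, which are Theorems 3 and 4 of [1] applied to GIGS, instead of quoting them from [4]. Statements about limits refer to the algorithm with its stopping test removed.

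**Theorem 2.** *If $f$ is bounded below on $\Omega$, then $\delta_k\to0$ along a subsequence of unsuccessful iterations. In particular, $\liminf_k\delta_k=0$, and the stopping test is met after finitely many iterations.*

For smooth $f$, stationarity at $\mathbf x\in\Omega$ is measured by

$$\chi(\mathbf x)=\max\{-\nabla f(\mathbf x)^T\mathbf v\mid \mathbf x+\mathbf v\in\Omega,\ \|\mathbf v\|\le1\}.$$

**Theorem 3.** *Let $f$ be continuously differentiable on $\Omega$ with Lipschitz continuous gradient, and let $\mathcal F=\{\mathbf x\in\Omega\mid f(\mathbf x)\le f(\mathbf x_0)\}$ be bounded. There are constants $C_1,C_2>0$ such that every unsuccessful iteration satisfies*

$$\chi(\mathbf x_k)\le C_1\delta_k+C_2\frac{\rho(\delta_k)}{\delta_k}.\tag{4}$$

*Moreover, a subsequence of the iterates converges to a Karush–Kuhn–Tucker (KKT) point of (1).*

## 4 Proof of Theorem 1

Only (C1) needs an argument. We treat it first and then read off the other conditions.

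### 4.1 The cosine measure of the core directions

We begin with a standard bound on conic coefficients.

**Lemma 1.** *Every finite set $\mathcal Y\subset\mathbb R^n$ has a constant $M(\mathcal Y)\ge1$ with the following property. If $\mathcal Y'\subseteq\mathcal Y$ and $\mathbf y\in\mathcal L(\mathcal Y')$, then $\mathbf y$ is a nonnegative combination of $\mathcal Y'$ whose coefficients sum to at most $M(\mathcal Y)\|\mathbf y\|$. For a set of signed coordinate vectors, $M(\mathcal Y)=\sqrt n$ suffices.*

*Proof.* Let $\mathbf y\ne\mathbf 0$. By Carathéodory's theorem, $\mathbf y=\mathbf B\boldsymbol\lambda$, where $\boldsymbol\lambda\ge0$ and the columns of $\mathbf B$ are linearly independent members of $\mathcal Y'$. Then $\boldsymbol\lambda=\mathbf B^\dagger\mathbf y$, with $\mathbf B^\dagger$ the pseudo-inverse, so

$$\textstyle\sum_j\lambda_j\le\sqrt n\,\|\mathbf B^\dagger\|\,\|\mathbf y\|.$$

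Only finitely many matrices $\mathbf B$ can occur. For signed coordinate vectors, each has $\|\mathbf B^\dagger\|=1$. $\square$

The next lemma is the segment argument.

**Lemma 2.** *Let $\mathcal T\subseteq\mathbb R^n$ be a closed convex cone, let $\mathcal D$ and $\tilde{\mathcal C}$ be finite sets of unit vectors, and let $0<\gamma\le1\le M$. Suppose that*

1. *for every $\mathbf w\in\mathbb R^n$, some $\mathbf d\in\mathcal D$ satisfies $\mathbf w^T\mathbf d\ge\gamma\|\mathbf w\|$;*
2. *every $\mathbf y\in\partial\mathcal T$ is a nonnegative combination of $\tilde{\mathcal C}$ whose coefficients sum to at most $M\|\mathbf y\|$.*

*Then for every $\mathbf w$ with $\mathbf w_{\mathcal T}\ne\mathbf 0$, some $\mathbf s\in(\mathcal D\cap\operatorname{int}\mathcal T)\cup\tilde{\mathcal C}$ satisfies*

$$\mathbf w^T\mathbf s\ge\frac{\gamma}{M}\|\mathbf w_{\mathcal T}\|.\tag{5}$$

*Proof.* Scale $\mathbf w$ so that $\|\mathbf w_{\mathcal T}\|=1$. By Moreau's decomposition, $\mathbf w^T\mathbf w_{\mathcal T}=1$ and $\|\mathbf w\|\ge1$. Choose $\mathbf d\in\mathcal D$ with $\mathbf w^T\mathbf d\ge\gamma$. If $\mathbf d\in\operatorname{int}\mathcal T$, take $\mathbf s=\mathbf d$.

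Otherwise, the segment from $\mathbf w_{\mathcal T}\in\mathcal T$ to $\mathbf d\notin\operatorname{int}\mathcal T$ contains a point $\mathbf y\in\partial\mathcal T$, namely its last point in $\mathcal T$. The convex conditions $\|\mathbf y\|\le1$ and $\mathbf w^T\mathbf y\ge\gamma$ hold at both endpoints, and hence at $\mathbf y$. Expanding $\mathbf y$ as in hypothesis 2 gives

$$\gamma\le\mathbf w^T\mathbf y=\sum_{\mathbf c\in\tilde{\mathcal C}}\lambda_{\mathbf c}\,\mathbf w^T\mathbf c,\qquad \lambda_{\mathbf c}\ge0,\qquad\sum_{\mathbf c\in\tilde{\mathcal C}}\lambda_{\mathbf c}\le M.$$

So some $\mathbf c\in\tilde{\mathcal C}$ has $\mathbf w^T\mathbf c\ge\gamma/M$. $\square$

*Proof of (C1).* Apply Lemma 2 to $\mathcal T_k$, $\mathcal D_k$ and $\tilde{\mathcal C}(\mathcal I_k)$. Hypothesis 1 holds with $\gamma=1/\sqrt n$, since some coordinate of $\mathbf w$ in the orthonormal basis $\mathbf Q_k$ has magnitude at least $\|\mathbf w\|/\sqrt n$. Hypothesis 2 holds with $M=M(\mathcal C)$, by (2) and Lemma 1. Thus

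$$\max_{\mathbf s\in\mathcal G_k}\mathbf w^T\mathbf s\ge\kappa_{\min}\|\mathbf w_{\mathcal T_k}\|\qquad\text{whenever }\mathbf w_{\mathcal T_k}\ne\mathbf 0.\tag{6}$$

It remains to show that $\mathcal L(\mathcal G_k)=\mathcal T_k$, for then (6) is exactly the statement $\kappa(\mathcal G_k)\ge\kappa_{\min}$. By construction, $\mathcal G_k\subset\mathcal T_k$. Suppose some $\mathbf v\in\mathcal T_k$ lay outside $\mathcal L(\mathcal G_k)$. Farkas' lemma would give $\mathbf w$ with $\mathbf w^T\mathbf v>0$ and $\mathbf w^T\mathbf s\le0$ for all $\mathbf s\in\mathcal G_k$. The first inequality shows that $\mathbf w\notin\mathcal T_k^\circ$, so $\mathbf w_{\mathcal T_k}\ne\mathbf 0$. The second then contradicts (6). $\square$

### 4.2 The remaining conditions

Algorithm 1 has the form of the template. Its directions are unit vectors, so (C2) holds with $\beta_{\min}=\beta_{\max}=1$. Conditions (C6), (C3) and (C5) are then prescribed by Steps 1, 2 and 4, respectively.

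If $\omega_k=1$, condition (C4) is immediate. Otherwise, let $f_*$ be a lower bound for $f$ on $\Omega$. Since $f_*\le f(\mathbf x_k)\le f(\mathbf x_0)$, the condition holds with $\bar\omega=\max(1,|f_*|,|f(\mathbf x_0)|)$. This proves Theorem 1. $\square$

## 5 Proofs of Theorems 2 and 3

### 5.1 Decrease of the step length

Fix $t\in(0,\delta_0)$, and suppose that $\delta_k\ge t$ for all $k$. Every success then lowers $f$ by at least $\rho(t)>0$, so there are only finitely many successes. After the last one, $\delta_k$ tends to zero geometrically, which is a contradiction.

Hence there is a first $k$ with $\delta_{k+1}<t$. That iteration is unsuccessful, and $\delta_k<t/\theta$. Letting $t\downarrow0$ proves Theorem 2. $\square$

### 5.2 The stationarity bound

The set $\mathcal F$ is compact and contains all iterates. In particular, $f$ is bounded below on $\Omega$, so Theorems 1 and 2 apply. Let $\Gamma$ bound $\|\nabla f\|$ on $\mathcal F$, let $\ell>0$ be a Lipschitz constant for $\nabla f$, and put $\eta=\min(1,\epsilon_{\rm tol})$.

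Fix an unsuccessful iteration $k$, and write $\mathcal T=\mathcal T_k$ and $\mathbf w=-\nabla f(\mathbf x_k)$. We estimate the two terms of $\mathbf w=\mathbf w_{\mathcal T}+\mathbf w_{\mathcal T^\circ}$ in turn.

Suppose $\mathbf w_{\mathcal T}\ne\mathbf 0$. By (6), there is a core direction $\mathbf s$ with $\mathbf w^T\mathbf s\ge\kappa_{\min}\|\mathbf w_{\mathcal T}\|$. A step of length $\epsilon_k$ along $\mathbf s$ is feasible: the constraints in $\mathcal I_k$ have $\mathbf a_i^T\mathbf s\le0$, and the others have slack greater than $\epsilon_k$. The polled step length $t$ therefore lies in $[\eta\delta_k,\delta_k]$. This step was rejected, so

$$\bar\omega\rho(\delta_k)>f(\mathbf x_k)-f(\mathbf x_k+t\mathbf s)\ge t\,\mathbf w^T\mathbf s-\tfrac12\ell t^2.$$

Dividing by $t$ gives

$$\kappa_{\min}\|\mathbf w_{\mathcal T}\|\le\frac{\ell}{2}\delta_k+\frac{\bar\omega}{\eta}\,\frac{\rho(\delta_k)}{\delta_k}.\tag{7}$$

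This inequality is trivially true when $\mathbf w_{\mathcal T}=\mathbf 0$.

For the other term, let $\mathcal A=\{\mathbf a_1,\dots,\mathbf a_m\}$. Farkas' lemma and Lemma 1 give

$$\mathbf w_{\mathcal T^\circ}=\sum_{i\in\mathcal I_k}\mu_i\mathbf a_i,\qquad\mu_i\ge0,\qquad\sum_{i\in\mathcal I_k}\mu_i\le M(\mathcal A)\|\mathbf w_{\mathcal T^\circ}\|\le M(\mathcal A)\Gamma.$$

Let $\mathbf x_k+\mathbf v\in\Omega$ with $\|\mathbf v\|\le1$. For $i\in\mathcal I_k$ we have $\mathbf a_i^T\mathbf v\le b_i-\mathbf a_i^T\mathbf x_k\le\epsilon_k$, and so

$$\mathbf w^T\mathbf v\le\|\mathbf w_{\mathcal T}\|+M(\mathcal A)\Gamma\epsilon_{\rm tol}\delta_k.$$

Together with (7), this proves (4) with

$$C_1=\frac{\ell}{2\kappa_{\min}}+M(\mathcal A)\Gamma\epsilon_{\rm tol},\qquad C_2=\frac{\bar\omega}{\eta\,\kappa_{\min}}.$$

Finally, Theorem 2, inequality (4) and the compactness of $\mathcal F$ give a subsequence along which $\chi(\mathbf x_k)\to0$ and $\mathbf x_k\to\mathbf x_*\in\Omega$. For any $\mathbf z\in\Omega$, the convexity of $\Omega$ implies

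$$-\nabla f(\mathbf x_k)^T(\mathbf z-\mathbf x_k)\le\max(1,\|\mathbf z-\mathbf x_k\|)\,\chi(\mathbf x_k).$$

In the limit, $\nabla f(\mathbf x_*)^T(\mathbf z-\mathbf x_*)\ge0$ for all $\mathbf z\in\Omega$. Since the constraints are linear, Farkas' lemma turns this into the KKT conditions. This proves Theorem 3. $\square$

## 6 Conclusion

The validity of GIGS under linear constraints follows from the fact that a segment leaving a cone must meet its boundary. The proof never refers to the number of active constraints or to the shape of the cone. Half-spaces, repeated constraint normals and cones with empty interior therefore need no separate treatment.

Orthogonality was used only to obtain $\gamma=1/\sqrt n$. Theorems 1–3 remain true, with $\kappa_{\min}=\gamma/M(\mathcal C)$, for any stencils $\mathcal D_k$ of unit vectors that satisfy hypothesis 1 of Lemma 2 with a common $\gamma>0$. Arbitrary rotations of a fixed minimal positive basis are one example.

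## A Cones and cosine measures

For a finite set $\mathcal Y\subset\mathbb R^n$, the cone $\mathcal L(\mathcal Y)$ *generated* by $\mathcal Y$ consists of its nonnegative combinations, with $\mathcal L(\emptyset)=\{\mathbf 0\}$. For a closed convex cone $\mathcal T$, the Euclidean projection of $\mathbf w$ onto $\mathcal T$ is written $\mathbf w_{\mathcal T}$. The *polar* cone is

$$\mathcal T^\circ=\{\mathbf w\mid\mathbf w^T\mathbf v\le0\ \text{ for all }\mathbf v\in\mathcal T\}.$$

Interiors and boundaries are taken in $\mathbb R^n$. The *cosine measure* of a nonempty finite set $\mathcal Y$ of nonzero vectors is, as in [1, 4],

$$\kappa(\mathcal Y)=\inf_{\mathbf w:\ \mathbf w_{\mathcal L(\mathcal Y)}\ne\mathbf 0}\ \max_{\mathbf y\in\mathcal Y}\frac{\mathbf w^T\mathbf y}{\|\mathbf w_{\mathcal L(\mathcal Y)}\|\,\|\mathbf y\|}.$$

We use the following classical results. The first is from [6], and the others can be found in [8, Chapter 7].

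- **Moreau's decomposition.** For a closed convex cone $\mathcal T$, every $\mathbf w$ satisfies $\mathbf w=\mathbf w_{\mathcal T}+\mathbf w_{\mathcal T^\circ}$, and the two terms are orthogonal. In particular, $\mathbf w_{\mathcal T}=\mathbf 0$ if and only if $\mathbf w\in\mathcal T^\circ$.
- **Farkas' lemma.** If $\mathbf v\notin\mathcal L(\mathcal Y)$, then some $\mathbf w$ has $\mathbf w^T\mathbf v>0$ and $\mathbf w^T\mathbf y\le0$ for all $\mathbf y\in\mathcal Y$. Consequently, $\mathcal T(\mathcal I)^\circ=\mathcal L(\{\mathbf a_i\mid i\in\mathcal I\})$.
- **Carathéodory's theorem.** Each point of $\mathcal L(\mathcal Y)$ is a nonnegative combination of linearly independent members of $\mathcal Y$.
- **Minkowski's theorem.** A cone defined by finitely many homogeneous linear inequalities is finitely generated.
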